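# Minimax Optimality of Relative Importance Weighting for Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights for covariate shift are usually flattened before use, since the exact weights have high variance. Yamada et al. (2011) suggested flattening them into *relative density-ratios*, because these are easy to estimate. In this paper, we show that this flattening is also statistically optimal. We determine the minimax risk of misspecified kernel regression for every bounded kernel, every pair of training and test densities, every sample size, and every level of misspecification. No overlap, moment, or eigenvalue condition is imposed, and the upper and lower bounds differ by a factor that depends only on the signal-to-noise ratio. For a single prediction, relative importance-weighted least-squares with an explicit mixing parameter is minimax. For the whole function, the minimax estimator uses different mixing parameters in different directions. We also determine the minimax excess risk over linear hypothesis spaces, and show that the relative Pearson divergence gives the minimax rate of agnostic classification. Exponential flattening, in contrast, can lose an arbitrarily large factor even for two Gaussian densities.

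## 1 Introduction

Under *covariate shift*, training inputs have density $q$, test inputs have density $p$, and the conditional law of the output is common to both. If the model is misspecified, ordinary empirical-error minimization converges to the wrong function. Weighting the samples by the *importance* $r=p/q$ removes this bias, but can make the variance very large.

For this reason the weights are flattened. Shimodaira (2000) introduced the weights $r^\tau$, whose exponent can be tuned by cross-validation (Sugiyama et al., 2007). Yamada et al. (2011) proposed the *relative importance weights*
$$r_\alpha(x):=\frac{p(x)}{\alpha p(x)+(1-\alpha)q(x)},\qquad 0<\alpha<1 .$$
They gave an estimator of $r_\alpha$ called RuLSIF, and studied the *relative Pearson divergence* $\mathrm{PE}_\alpha=\frac12\mathbb E_p[r_\alpha]-\frac12$. Their evidence for using $r_\alpha$ as a weight was experimental. (We follow their main convention; their section on transfer learning exchanges $\alpha$ and $1-\alpha$.)

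This leaves a basic question. For a given pair $(p,q)$ and a model that is only approximately correct, how should the weights be flattened, and can any other method do better?

Existing theory treats parts of this question. For correctly specified kernel models, Ma et al. (2023) found the worst-case rates over pairs whose ratio is bounded or has a bounded second moment. Liu et al. (2026) obtained rates with weights recovered from an estimate of $r_\alpha$. For a given pair, Lei et al. (2021) studied minimax linear estimation, and Pathak et al. (2024) characterized the minimax risk over an ellipsoid through an expectation over the random design. For misspecified models, Gogolashvili et al. (2023) gave upper bounds for weighted kernel regression, and Ge et al. (2024) showed that exact weighting is minimax in certain cases. Amortila et al. (2024) treated sup-norm misspecification under a bounded ratio. To our knowledge, the optimal flattening has not been identified.

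In this paper, we identify it when misspecification is measured by the model's root mean squared error $\epsilon$ on the test distribution. With $n$ samples and noise variance $\sigma^2$, the answer for a single prediction is
$$r_\alpha\quad\text{with}\quad \alpha=\frac{\sigma^2}{\sigma^2+n\epsilon^2}.$$
This value depends neither on the kernel nor on the densities. Optimality holds among all estimators, at finite sample sizes, and even when $r$ is infinite on a set of positive test probability. For learning the whole function, one flattening is not enough in general, but a combination of relative importance-weighted fits is minimax.

Several ingredients are known in other settings. Misspecification in an $L^2$ ball goes back to robust experimental design (Huber, 1975; Wiens, 1998). Our duality argument follows the theory of minimax linear estimation (Pinsker, 1980; Donoho, 1994; Juditsky and Nemirovski, 2018; Pathak et al., 2024). Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) optimize estimators of a scalar under local misspecification. Weights of the form $r_\alpha$ also appear as overlap weights (Li et al., 2018) and in robust importance sampling (Metelli et al., 2021). For the mean of a bounded outcome, Ma et al. (2022) proved that a form of truncation is minimax.

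Section 2 describes the estimator, Section 3 states and interprets the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Covariate Shift Adaptation via Direction-Wise Relative Importance Weighting

### 2.1 Problem Formulation

Let $p$ and $q$ be arbitrary densities on $\mathbb R^d$, and let $\|\cdot\|_p$ denote the norm of $L^2(p)$. We observe $n\ge2$ independent samples
$$x_i\sim q,\qquad y_i=\eta(x_i)+\xi_i,\qquad \mathbb E[\xi_i\mid x_i]=0,\qquad \mathbb E[\xi_i^2\mid x_i]\le\sigma^2 .$$
The model is a separable reproducing kernel Hilbert space $\mathcal H$, whose kernel is measurable and satisfies $K(x,x)\le1$. We write $K_x=K(\cdot,x)$ and $(a\otimes b)u=\langle b,u\rangle a$. The model is approximately correct in the sense that
$$\eta=f+h,\qquad (f,h)\in\Theta:=\{\|f\|_{\mathcal H}\le R,\ \|h\|_p\le\epsilon\}.$$
Here $R,\epsilon,\sigma>0$, and $h$ need not be smooth or bounded. We call $\kappa:=R^2/\sigma^2$ the signal-to-noise ratio.

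The goal is to estimate $Tf$, where $T$ is a Hilbert–Schmidt operator from $\mathcal H$ to a separable Hilbert space $\mathcal V$. Examples are evaluation at one point, evaluation at given test inputs, and the embedding into $L^2(p)$. The minimax risk is
$$\mathcal R_n:=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-Tf\|^2 .$$
The supremum is over $\Theta$ and the noise laws. The infimum is over all estimators, including those that know $p$ and $q$.

### 2.2 Direction-Wise Relative Importance-Weighted Least-Squares

For $0<t\le1$, put
$$\alpha_t:=\frac{\sigma^2}{\sigma^2+tn\epsilon^2},\qquad w_t:=(1-\alpha_t)\,r_{\alpha_t},\qquad \lambda:=\frac{\epsilon^2}{R^2}. \tag{1}$$
The regularized form of *relative importance-weighted least-squares* (RIW-LS) is
$$\hat f_t:=\operatorname*{argmin}_{f\in\mathcal H}\Big[\frac1n\sum_{i=1}^n w_t(x_i)(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big].$$

An *allocation* is a finite or countable orthonormal system $(\ell_j)$ in $\mathcal V$, together with numbers $t_j>0$ such that $\sum_jt_j\le1$. One may think of $t_j$ as the share of $R^2$ and $\epsilon^2$ that an adversary spends on the direction $\ell_j$. For a probability measure $\mu$, let $\Sigma_t^\mu:=\int w_t(x)\,K_x\otimes K_x\,d\mu(x)$ and
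$$\Phi(\mu):=\epsilon^2\sup_{(\ell_j,t_j)}\sum_j t_j\big\langle T^*\ell_j,(\Sigma^\mu_{t_j}+\lambda I)^{-1}T^*\ell_j\big\rangle. \tag{2}$$
We abbreviate $\Sigma_t:=\Sigma_t^q$ and $\Phi:=\Phi(q)$.

Let $\mu_n$ be the empirical measure of the training inputs. We take an allocation attaining $\Phi(\mu_n)$ and estimate each direction by its own RIW-LS fit:
$$\hat\tau:=\sum_j\langle\ell_j,T\hat f_{t_j}\rangle\,\ell_j. \tag{3}$$
Lemma 9 shows that such an allocation exists. It also reduces (3) to a finite-dimensional convex program when $\dim\mathcal V<\infty$. Given $T$, the estimator uses $p$ and $q$ only through the values $r_{\alpha_1}(x_i)$, because
$$1/w_t=1/w_1+(1/t-1)\,\sigma^2/(n\epsilon^2). \tag{4}$$

### 2.3 Illustrative Examples

**(a) A single prediction.** The operator $t(\Sigma_t^\mu+\lambda I)^{-1}$ increases with $t$. Hence, if $\mathcal V=\mathbb R$, the supremum in (2) is attained at $t=1$, and $\hat\tau=T\hat f_1$ is plain RIW-LS.

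**(b) The constant model.** If $K\equiv1$ and $Tf=f$, then with $\alpha=\alpha_1$,
$$\Phi=\frac{\epsilon^2}{\lambda+1-\alpha(1+2\mathrm{PE}_\alpha)} .$$

**(c) The classical limits.** As $n\epsilon^2/\sigma^2\to0$, we have $\alpha_1\to1$, and the weights become constant on $\{p>0\}$. As $n\epsilon^2/\sigma^2\to\infty$, they tend to the exact importance.

## 3 Theoretical Analysis

Throughout, $C$ denotes an absolute constant.

### 3.1 Non-Parametric Minimax Analysis

#### 3.1.1 Theoretical Results

**Theorem 1.** *For all $p,q,K,T,R,\epsilon,\sigma$ and $n\ge2$,*
$$\frac{\Phi}{16}\le\mathcal R_n\le30(1+\kappa)\,\Phi .$$
*The upper bound is attained by (3). More precisely, for every $\eta$ and every $f\in\mathcal H$,*
$$\mathbb E\|\hat\tau-Tf\|^2\le10(1+\kappa)\Big(1+\frac{\|f\|_{\mathcal H}^2}{R^2}+\frac{\|\eta-f\|_p^2}{\epsilon^2}\Big)\Phi. \tag{5}$$
*If $T$ is the embedding into $L^2(p)$, the minimax generalization error satisfies*
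$$\frac{\epsilon^2+\Phi}{65}\le\inf_{\hat\eta}\sup\mathbb E\|\hat\eta-\eta\|_p^2\le2\epsilon^2+60(1+\kappa)\Phi. \tag{6}$$

The next two results treat unknown weights and unknown $\epsilon$.

**Corollary 2.** *Let $\alpha=\alpha_1$, and let $\tilde r$ be an estimate of $r_\alpha$ with values in $[0,1/\alpha]$, computed from independent data. Define (3) using $w_1=(1-\alpha)\tilde r$ and (4). Conditionally on $\tilde r$, the following hold for $(f,h)\in\Theta$.*

1. *If $r_\alpha/c\le\tilde r\le c\,r_\alpha$ for some $c\ge1$, the risk is at most $30c^2(1+\kappa)\Phi$.*
2. *If $|h|\le R$, the risk is at most $80(1+\zeta)^2(1+\kappa)\Phi$, where*
$$\zeta:=\frac{R^2}{\epsilon^2+\sigma^2/n}\,\mathbb E_q\big[(\sqrt{\tilde r}-\sqrt{r_\alpha})^2\big].$$

**Corollary 3.** *Suppose the noise is Gaussian, and let $0<\delta<1/3$. There is an estimator $\tilde\tau$ that does not use $\epsilon$ and has the following property. For every $\epsilon>0$ and $(f,h)\in\Theta$, with probability at least $1-3\delta$,*
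$$\|\tilde\tau-Tf\|^2\le C\delta^{-2}(1+\kappa)\,\Phi\,\log\log(n\kappa+16).$$

#### 3.1.2 Interpretation

The lower bound holds for the given pair $(p,q)$, and not only for the worst pair in a family. Thus, at a bounded signal-to-noise ratio, no method improves on (3) by more than a constant factor for any kernel and any pair.

By example (a), the single function $\hat f_1$ is minimax for all bounded linear functionals at once, including the prediction at every input.

Corollary 2 shows that the ordinary ratio $r$ never has to be estimated. One bounded relative ratio suffices, and it is needed only up to a constant factor.

### 3.2 Excess-Risk Analysis

#### 3.2.1 Theoretical Results

The generalization error in (6) includes the approximation error. We now subtract it. Let $\mathcal V\subset L^2(p)$ be any finite-dimensional hypothesis space, and let $\Pi$ be the orthogonal projection onto it. The excess risk of $\hat\eta\in\mathcal V$ is $\|\hat\eta-\Pi\eta\|_p^2$. Let $\mathcal E_n$ be the minimax expected excess risk over $\Theta$ of estimators with values in $\mathcal V$.

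Consider a function $\rho\ge0$ with $\mathbb E_p[\rho]\le\epsilon^2$. Define $\alpha_t$, $w_t$ and $\Sigma_t$ as before, but with $\sigma^2+\rho(x)$ in place of $\sigma^2$. Put $\gamma_t:=\alpha_tr_{\alpha_t}\in[0,1]$, so that
$$p=w_t\,q+\gamma_t\,p. \tag{7}$$
For an allocation, let $m_j:=\mathbb E_p[\gamma_{t_j}\ell_jK_x]$ and $u_j:=(\Sigma_{t_j}+\lambda I)^{-1}m_j$. Define
$$\Psi:=\epsilon^2\sup_{\rho,(\ell_j,t_j)}\sum_jt_j\big(\mathbb E_p[\gamma_{t_j}\ell_j^2]+\langle m_j,u_j\rangle\big), \tag{8}$$
and let $\Psi_0$ be the same supremum with $\rho=0$.

**Theorem 4.** *We have $\Psi/144\le\mathcal E_n\le2(1+\kappa)\Psi$. The supremum in (8) is attained, and at a maximizer the upper bound is achieved by*
$$\hat\eta:=\sum_j\ell_j\cdot\frac1n\sum_{i=1}^nw_{t_j}(x_i)\,(\ell_j+u_j)(x_i)\,y_i .$$
*Moreover, if $\|\ell\|_\infty\le D\|\ell\|_p$ for all $\ell\in\mathcal V$, then*
$$\Psi_0\le\Psi\le(1+\kappa/2)\Psi_0+D^2\epsilon^4/(2\sigma^2). \tag{9}$$

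#### 3.2.2 Interpretation

The estimator follows the decomposition (7). The part $w_tq$ of the test distribution is estimated from weighted labels, and the part $\gamma_tp$ is filled in by the kernel model.

The function $\rho$ describes misspecification so rough that it acts as additional noise. By (9), it matters only at order $\epsilon^4$.

For example, suppose that we estimate the test mean $\mathbb E_p[\eta]$ with no model, so that $\mathcal H=\{0\}$. Then $\Psi_0=\epsilon^2\alpha(1+2\mathrm{PE}_\alpha)$ with $\alpha=\alpha_1$. Appendix B shows that the weight in Theorem 4 is
$$\min\{(1-\alpha)r_\alpha,\ M\sqrt r\} \tag{10}$$
for a constant $M$. Thus exponential flattening with $\tau=1/2$ appears as a cap on the relative weight.

### 3.3 Parametric Analysis

#### 3.3.1 Theoretical Results

Bounds up to constants cannot distinguish $r_\alpha$ from clipped weights. Among weighted least-squares estimators, an exact asymptotic comparison is possible.

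Let $\phi$ be a bounded feature vector, and let the noise variance equal $\sigma^2$. Suppose that
$$\eta=\theta^\top\phi+h/\sqrt n,\qquad \mathbb E_p[h\phi]=0,\qquad \|h\|_p\le\epsilon_0,$$
so that $\theta$ is the best parameter for the test distribution. Let $w\ge0$ be a weight with $\mathbb E_q[w^2(1+q/p)]<\infty$ and $\mathbb E_q[w\phi\phi^\top]$ non-singular, and let $\hat\theta_w$ be the weighted least-squares estimator. Define $\mathrm{MSE}(w,\ell)$ as the supremum over $h$ of the second moment of the limit law of $\sqrt n\,\ell^\top(\hat\theta_w-\theta)$.

**Proposition 5.** *Let $\alpha=\sigma^2/(\sigma^2+\epsilon_0^2)$. Then $\mathrm{MSE}(w,\ell)\ge\mathrm{MSE}(r_\alpha,\ell)$ for all $\phi$, $w$ and $\ell$. For $\phi\equiv1$ and $\ell=1$, equality holds only if $w$ is proportional to $r_\alpha$ almost everywhere under $q$.*

#### 3.3.2 Interpretation

The following two examples are verified in Appendix C.

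**Exponential flattening can be far from optimal.** Take $q=N(0,1)$, $p=N(a,1)$, $\phi\equiv1$ and $\sigma=\epsilon_0=1$. The values of $1+\mathrm{MSE}$ are as follows.

| Weight | $1+\mathrm{MSE}$ |
|---|---|
| $1$ or $r$ | $1+e^{a^2}$ |
| $r^\tau$ with the best $\tau$ | $2e^{a^2/4}$ |
| $r_{1/2}$ | $O(a\,e^{a^2/8})$ as $a\to\infty$ |

**One flattening is not enough for the whole function.** For arbitrarily large $b$, there is a model with $b+1$ parameters in which every weight that is a function of $r$ has worst-case asymptotic excess risk at least $b/(16n)$. Using two different weights in different directions gives $O(b^{2/3}/n)$.

### 3.4 Classification Analysis

#### 3.4.1 Theoretical Results

Finally, let $y\in\{-1,1\}$ have an arbitrary conditional law. For an integer $V\ge1$, let $\alpha$ be the unique solution of
$$\frac{\alpha^2}{1-\alpha}(1+2\mathrm{PE}_\alpha)=\frac Vn, \tag{11}$$
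and put $\Delta:=\alpha(1+2\mathrm{PE}_\alpha)$.

**Theorem 6.** *Fix any $p$ and $q$. For every countable class of classifiers of VC dimension at most $V$, minimizing the $r_\alpha$-weighted training error gives expected excess test error at most $C\Delta$. Conversely, there is a class of VC dimension $V$ for which every learner has worst-case expected excess test error at least $\Delta/16$.*

#### 3.4.2 Interpretation

The relative Pearson divergence therefore determines the difficulty of agnostic classification for each pair $(p,q)$. If the ordinary Pearson divergence $\mathrm{PE}_0$ is finite, then $\Delta^2\le V(1+2\mathrm{PE}_0)/n$, a bound of the type studied by Cortes et al. (2010). Theorem 6 remains sharp when $\mathrm{PE}_0$ is infinite.

## 4 Conclusion

We determined the minimax risk of misspecified kernel regression under an arbitrary covariate shift, and showed that relative importance weights attain it. The mixing parameter is the fraction of the uncertainty that is due to noise rather than misspecification. For a whole function, it must in general vary with the direction.

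Some limitations remain. The regression bounds are not tight as $\kappa\to\infty$, the estimator in Theorem 4 uses population quantities, and the lower bound in Theorem 6 concerns the hardest class of a given dimension. It would also be useful to extend Theorem 1 to losses such as the logistic loss.

## Appendix A. Technical Details of Non-Parametric Minimax Analysis

In Appendices A and B, except in Section A.5, we divide the outputs by $\epsilon$, so that $\epsilon=1$. Put $\omega:=q/p$ and $\beta:=\sigma^2/n$. Then
$$R^2=1/\lambda,\qquad\kappa=1/(n\beta\lambda),\qquad 1/w_t=\omega+\beta/t .$$
We discard the set $\{p=q=0\}$ and use the conventions $0/0=0\cdot\infty=0$. Sections A.1 and A.2 are valid for *any* measurable $\omega$ with values in $[0,\infty]$, with $w_t$ defined by the last identity.

### A.1 Auxiliary Results

**Lemma 7.** *Let $w\ge0$ be bounded, $m\in\mathcal H$, and $u=(\int w\,K_x\otimes K_x\,d\mu+\lambda I)^{-1}m$. Every $g\in L^2(\mu)$ satisfies*
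$$\frac1\lambda\Big\|m-\int gK_x\,d\mu\Big\|^2+\int\frac{g^2}w\,d\mu\ \ge\ \langle m,u\rangle+\int\frac{(g-wu)^2}w\,d\mu .$$
*For $g=wu$, equality holds and $m-\int gK_x\,d\mu=\lambda u$.*

*Proof.* The last identity is the definition of $u$. We may assume that the left side is finite. Write $g=wu+e$ and expand. The cross terms $-2\int eu\,d\mu$ and $2\int eu\,d\mu$ cancel, and $\lambda\|u\|^2+\int wu^2d\mu=\langle m,u\rangle$. The two sides therefore differ by $\lambda^{-1}\|\int eK_x\,d\mu\|^2$. ∎

Let $\mathbb G$ be the space of $\mathcal V$-valued functions $G$ with $\int\|G\|^2/w_1\,d\mu<\infty$.

**Lemma 8.** *Let $\mathcal S$ be convex. Let $L:\mathbb G\times\mathcal S\to[0,\infty]$ be affine in $s$ and lower semicontinuous in $G$ under $L^2(\mu)$ convergence. Suppose that for each $s$ there is $G_s$ with $\varphi(s):=L(G_s,s)<\infty$ and*
$$L(G,s)\ge\varphi(s)+\beta\|G-G_s\|^2_{L^2(\mu)}\quad\text{for all }G. \tag{12}$$
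*If $s^*$ maximizes $\varphi$, then $G_{s^*}$ minimizes $\sup_sL(G,s)$, and the minimum is $\varphi(s^*)$.*

*Proof.* Fix $s$. For $0<a<1$, let $G^a$ be the minimizer at $(1-a)s^*+as$. Then
$$\varphi(s^*)\ge(1-a)L(G^a,s^*)+aL(G^a,s)\ge(1-a)\big(\varphi(s^*)+\beta\|G^a-G_{s^*}\|^2\big)+aL(G^a,s).$$
Hence $L(G^a,s)\le\varphi(s^*)$, and $G^a\to G_{s^*}$ as $a\to0$. Semicontinuity gives $L(G_{s^*},s)\le\varphi(s^*)$. Conversely, $L(G,s^*)\ge\varphi(s^*)$ for every $G$. ∎

For $G\in\mathbb G$, define
$$D_G:=T-\int G(x)\otimes K_x\,d\mu,\qquad W_G:=\int\omega\,G\otimes G\,d\mu,\qquad B_G:=\lambda^{-1}D_GD_G^*+W_G,$$
$$J_\mu(G):=\|B_G\|_{\mathrm{op}}+\beta\int\|G\|^2d\mu .$$

**Lemma 9.** *The supremum in (2) is attained, and $\Phi(\mu)=\min_GJ_\mu(G)$. For a maximizing allocation, put $u_j=(\Sigma^\mu_{t_j}+\lambda I)^{-1}T^*\ell_j$. Then the unique minimizer is $G(x)=\sum_jw_{t_j}(x)u_j(x)\ell_j$, and $D_G^*\ell_j=\lambda u_j$.*

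*Proof.* Let $\mathcal S$ consist of the positive operators $\Lambda$ on $\mathcal V$ with trace at most one. Put
$$L(G,\Lambda):=\operatorname{tr}(\Lambda B_G)+\beta\int\|G\|^2d\mu,$$
so that $J_\mu=\sup_\Lambda L$. Lower semicontinuity follows from Fatou's lemma.

Write $\Lambda=\sum_jt_j\ell_j\otimes\ell_j$ and $g_j=\langle G,\ell_j\rangle$, and let $G^\perp$ be the component of $G$ orthogonal to all $\ell_j$. Then
$$L(G,\Lambda)=\sum_jt_j\Big[\frac1\lambda\Big\|T^*\ell_j-\int g_jK_x\,d\mu\Big\|^2+\int\frac{g_j^2}{w_{t_j}}\,d\mu\Big]+\beta\int\|G^\perp\|^2d\mu .$$
Since $t/w_t\ge\beta$, Lemma 7 gives (12), where $\varphi(\Lambda)$ is the sum in (2) and $G_\Lambda=\sum_jw_{t_j}u_j\ell_j$. This function lies in $\mathbb G$, because $w_t\le w_1$ and
$$\sum_j\int w_{t_j}u_j^2\,d\mu\le\sum_j\langle T^*\ell_j,u_j\rangle\le\|T\|_{\mathrm{HS}}^2/\lambda .$$

Each $B_G$ is compact, and the trace class is the dual of the space of compact operators. Thus $\varphi=\inf_GL(G,\cdot)$ is weak-$*$ upper semicontinuous on the weak-$*$ compact set $\mathcal S$, and attains its maximum. Lemma 8 now applies. Uniqueness follows from the strict convexity of $J_\mu$, and the identity for $D_G^*$ follows from Lemma 7. ∎

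The next lemma controls the random design without a condition on the sample size.

**Lemma 10.** *If $\mu_k$ is the empirical measure of $k$ independent draws from $q$, then $\mathbb E\,\Phi(\mu_k)\le\frac52(1+\kappa n/k)\,\Phi$.*

*Proof.* Let $G$ minimize $J_q$. Put $b=\|B_G\|_{\mathrm{op}}$, $v=\beta\,\mathbb E_q\|G\|^2$ and $\kappa'=\kappa n/k=1/(k\beta\lambda)$, so that $b+v=\Phi$. Hats will denote the operators formed from the same $G$ and the measure $\mu_k$. By independence,
$$\lambda^{-1}\mathbb E\|\hat D_G-D_G\|_{\mathrm{HS}}^2\le\frac{\mathbb E_q\|G\|^2}{\lambda k}=\kappa'v .$$
By Lemma 9 and Bessel's inequality,
$$\sum_ju_j(x)^2=\lambda^{-2}\sum_j\langle\ell_j,D_GK_x\rangle^2\le\lambda^{-2}\|D_G\|_{\mathrm{op}}^2\le b/\lambda. \tag{13}$$
Since $\omega w_t\le1$, this gives $\omega^2\|G\|^2\le b/\lambda$ everywhere. Therefore
$$\mathbb E\|\hat W_G-W_G\|_{\mathrm{HS}}^2\le k^{-1}\mathbb E_q[\omega^2\|G\|^4]\le\kappa'bv .$$
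Using $\hat D_G\hat D_G^*\preceq2D_GD_G^*+2\|\hat D_G-D_G\|_{\mathrm{op}}^2I$, we obtain
$$\mathbb E\,\Phi(\mu_k)\le\mathbb EJ_{\mu_k}(G)\le2b+2\kappa'v+\sqrt{\kappa'bv}+v\le\tfrac52(1+\kappa')\Phi .\qquad∎$$

### A.2 Proof of the Upper Bound in Theorem 1

Let $G$ minimize $J_{\mu_n}$, and form $D_G$ and $B_G$ with $\mu_n$. We have
$$\hat f_t=(\Sigma_t^{\mu_n}+\lambda I)^{-1}\frac1n\sum_iw_t(x_i)y_iK_{x_i},$$
so Lemma 9 gives $\hat\tau=\frac1n\sum_iG(x_i)y_i$.

Condition on the inputs. The variance of $\hat\tau$ is at most $\beta\int\|G\|^2d\mu_n\le\Phi(\mu_n)$. For a unit vector $\ell$, put $g=\langle G,\ell\rangle$ and $h=\eta-f$. The bias in the direction $\ell$ is $-\langle D_G^*\ell,f\rangle+\int gh\,d\mu_n$, and
$$\lambda^{-1}\|D_G^*\ell\|^2+\int\frac{g^2}{w_1}\,d\mu_n=\langle\ell,B_G\ell\rangle+\beta\int g^2d\mu_n\le\Phi(\mu_n).$$
The Cauchy–Schwarz inequality now gives
$$\|\text{bias}\|^2\le\Phi(\mu_n)\Big(\lambda\|f\|_{\mathcal H}^2+\frac1n\sum_iw_1(x_i)h(x_i)^2\Big). \tag{14}$$

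To average over the inputs, let $\mu^{(i)}$ be the empirical measure without $x_i$. Since $\mu_n\ge\mu^{(i)}/2$, definition (2) gives $\Phi(\mu_n)\le2\Phi(\mu^{(i)})$. The right side is independent of $x_i$, and its mean is at most $10(1+\kappa)\Phi$ by Lemma 10. Hence
$$\mathbb E\|\hat\tau-Tf\|^2\le10(1+\kappa)\big(1+\lambda\|f\|_{\mathcal H}^2+\mathbb E_q[w_1h^2]\big)\Phi. \tag{15}$$
When $\omega=q/p$, we have $w_1q\le p$, and (5) follows. ∎

### A.3 Proof of the Lower Bound in Theorem 1

We give the construction in a form that also serves for Theorem 4. Fix a finite allocation. Let the noise be Gaussian with variance $\sigma^2+\rho(x)$, and put $\beta_\rho=(\sigma^2+\rho)/n$. The two cases are as follows.

- For Theorem 1, take $\rho=0$, $z_j=0$, $m_j=T^*\ell_j$, and the target $\tau(f,h)=Tf$.
- For Theorem 4, take $z_j=\ell_j$, $m_j=\mathbb E_p[\gamma_{t_j}\ell_jK_x]$, and the target $\tau(f,h)=\Pi(f+h)$.

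In both cases, write $\gamma_j=\gamma_{t_j}$ and put
$$u_j=(\Sigma_{t_j}+\lambda I)^{-1}m_j,\qquad \eta_j=\gamma_j(z_j+u_j),\qquad h_j=\eta_j-u_j,\qquad c_j=\mathbb E_p[\gamma_jz_j^2]+\langle m_j,u_j\rangle .$$
Then $\langle\ell_j,\tau(u_j,h_j)\rangle=c_j$. We omit indices with $c_j=0$.

Since $t_j\gamma_jq/\beta_\rho=w_{t_j}q=(1-\gamma_j)p$, we have pointwise
$$h_j^2p+\frac{t_j\eta_j^2q}{\beta_\rho}=\big[(\gamma_jz_j-(1-\gamma_j)u_j)^2+\gamma_j(1-\gamma_j)(z_j+u_j)^2\big]p=\gamma_jz_j^2p+w_{t_j}u_j^2q .$$
Integrating gives
$$\lambda\|u_j\|_{\mathcal H}^2+\|h_j\|_p^2+t_j\,\mathbb E_q[\eta_j^2/\beta_\rho]=c_j. \tag{16}$$

For a uniformly random sign vector $s$, let
$$(f_s,h_s):=\frac12\sum_js_j\sqrt{t_j/c_j}\,(u_j,h_j).$$
By (16), $\mathbb E_s[\lambda\|f_s\|_{\mathcal H}^2+\|h_s\|_p^2]\le1/4$. Call $s$ *good* if $(f_s,h_s)\in\Theta$. By Markov's inequality, at least three quarters of the sign vectors are good. Hence, for each $j$, the vector $s$ and its $j$-th neighbor are both good with probability at least $1/2$.

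Flipping $s_j$ changes the regression function by $\pm\sqrt{t_j/c_j}\,\eta_j$. By (16), the Kullback–Leibler divergence between the two laws of the sample is
$$\frac{t_j}{2c_j}\mathbb E_q[\eta_j^2/\beta_\rho]\le\frac12 .$$
Their total variation distance is therefore at most $1/2$, by Pinsker's inequality.

The flip changes $\langle\ell_j,\tau\rangle$ by $\sqrt{t_jc_j}$. For any estimate of this coordinate, the average of the two squared errors is at least $t_jc_j/4$. Integrating against the minimum of the two sample densities, we find that the average of the two mean squared errors is at least $t_jc_j/8$.

Now use $\|\hat\tau-\tau\|^2\ge\sum_j\langle\ell_j,\hat\tau-\tau\rangle^2$ and average over $s$. In the $j$-th term, keep only the pairs of good neighbors. This yields
$$\max_{s\text{ good}}\mathbb E\|\hat\tau-\tau(f_s,h_s)\|^2\ge\frac1{16}\sum_jt_jc_j. \tag{17}$$
Taking the supremum over finite allocations gives $\mathcal R_n\ge\Phi/16$.

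It remains to prove (6). Let $\mathcal G_n$ be its middle term. The triangle inequality gives $\mathcal G_n\le2\mathcal R_n+2$ and $\mathcal R_n\le2\mathcal G_n+2$. Next take $f=0$, and let $h$ have independent random signs on $N$ cells of equal $p$-mass. At least $N-n$ cells are unobserved, so $\mathcal G_n\ge1-n/N$ for every $N$. Thus $\mathcal G_n\ge1$ and $\Phi\le64\,\mathcal G_n$, which proves (6). ∎

### A.4 Proof of Corollary 2

Tildes denote quantities built from $\tilde r$. Since $\tilde\omega=1/\tilde w_1-\beta\ge0$, inequality (15) holds with $\tilde w_1$ and $\tilde\Phi$. By (4), $w_t=w_1/(1+aw_1)$ for a constant $a\ge0$, and the same relation holds for $\tilde w_t$.

In case 1, this relation gives $w_t\le c\tilde w_t$. Hence $\tilde\Phi\le c\Phi$. Also $\mathbb E_q[\tilde w_1h^2]\le c$.

In case 2, we use that $\sqrt{w_t}$ is a 1-Lipschitz function of $\sqrt{w_1}$, and that $\mathbb E_q(\sqrt{\tilde w_1}-\sqrt{w_1})^2=\lambda\zeta$. These facts give $\Sigma_t\preceq2\tilde\Sigma_t+2\lambda\zeta I$, so that $\tilde\Phi\le(2+2\zeta)\Phi$. Similarly, $\mathbb E_q[\tilde w_1h^2]\le2+2\zeta$.

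Substituting into (15) proves both claims. ∎

### A.5 Proof of Corollary 3

We use the method of Lepski (1991). Condition on the inputs, and write $\hat\Phi_e$ and $\hat\tau_e$ for $\Phi(\mu_n)$ and $\hat\tau$ computed with $e$ in place of $\epsilon$. Put $U=R^2\|T\|_{\mathrm{op}}^2$, which we may assume is positive.

Definition (2) gives $U/(1+n\kappa)\le\hat\Phi_e\le U$, and $\hat\Phi_e\le\hat\Phi_{ce}\le c^2\hat\Phi_e$ for $c\ge1$. In particular, $\hat\Phi_e$ is continuous in $e$. Almost surely $\hat\Phi_e\to U$ as $e\to\infty$, and we set $\hat\Phi_\infty=U$ and $\hat\tau_\infty=0$.

Let $e_i$ be the largest $e\in(0,\infty]$ with $\hat\Phi_e\le2^{-i}U$, for those $i\ge0$ for which one exists. There are at most $N=1+\log_2(1+n\kappa)$ such indices. Let $\mathcal B_i$ be the closed ball with center $\hat\tau_{e_i}$ and radius $z\hat\Phi_{e_i}^{1/2}$, where
$$z=\sqrt{1+1/\delta}+1+\sqrt{2\log(N/\delta)} .$$
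Choose $\tilde\tau$ in the last non-empty intersection $\mathcal B_0\cap\dots\cap\mathcal B_i$.

Each of the following events has probability at least $1-\delta$.

- By Markov's inequality, $\frac1n\sum_ir(x_i)h(x_i)^2\le\epsilon^2/\delta$.
- By Gaussian concentration, the noise term of every $\hat\tau_{e_i}$ has norm at most $(1+\sqrt{2\log(N/\delta)})\hat\Phi_{e_i}^{1/2}$.
- By Lemma 10, $\hat\Phi_\epsilon\le\frac52(1+\kappa)\Phi/\delta$.

On the first two events, (14) shows that $Tf\in\mathcal B_i$ whenever $e_i\ge\epsilon$. The last such index has $\hat\Phi_{e_i}\le2\hat\Phi_\epsilon$. Thus $\|\tilde\tau-Tf\|^2\le8z^2\hat\Phi_\epsilon$, and the third event completes the proof. ∎

## Appendix B. Technical Details of Excess-Risk Analysis

### B.1 Proof of the Upper Bound in Theorem 4

Take $\mu=q$ and $T=\Pi|_{\mathcal H}$. With $g=\langle G,\ell\rangle$, redefine $B_G$ by
$$\langle\ell,B_G\ell\rangle:=\lambda^{-1}\|D_G^*\ell\|^2+\|\ell-\omega g\|_p^2 .$$
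Let $\mathcal S$ be the set of pairs $(\Lambda,\rho)$, with $\Lambda$ as in Lemma 9 and $\rho$ as in Section 3.2. Put
$$L(G,\Lambda,\rho):=\operatorname{tr}(\Lambda B_G)+\mathbb E_q[\beta_\rho\|G\|^2].$$
This is affine in $(\Lambda,\rho)$, and lower semicontinuous in $G$ by Fatou's lemma.

We now have $1/w_t=\omega+\beta_\rho/t$. For $\tilde g=g-w_t\ell$, identity (7) gives
$$\|\ell-\omega g\|_p^2+t^{-1}\mathbb E_q[\beta_\rho g^2]=\mathbb E_p[\gamma_t\ell^2]+\mathbb E_q[\tilde g^2/w_t],\qquad D_G^*\ell=\mathbb E_p[\gamma_t\ell K_x]-\mathbb E_q[\tilde gK_x].$$
Apply Lemma 7 to $\tilde g$ in each eigendirection of $\Lambda$. This gives (12), where $\varphi(\Lambda,\rho)$ is the sum in (8) and
$$G_{\Lambda,\rho}(x)=\sum_jw_{t_j}(x)\,(\ell_j+u_j)(x)\,\ell_j .$$

We next show that $\varphi$ attains its maximum. It is concave, being an infimum of affine functions. Take a maximizing sequence along which $\Lambda$ converges. By the theorem of Komlós (1967), a sequence bounded in $L^1(p)$ has a subsequence whose Cesàro means converge almost everywhere. By concavity, we may thus assume that $\rho$ also converges almost everywhere. The limit is admissible by Fatou's lemma.

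Pass to a further subsequence along which the eigenvalues and eigenbases of $\Lambda$ converge. The terms of (8) with a positive limiting $t_j$ converge by dominated convergence, since $0\le\gamma_t\le1$ and $w_tq=(1-\gamma_t)p$. The other terms are at most $t_j(1+1/\lambda)$ and tend to zero. Hence the limit is a maximizer.

By Lemma 8, the corresponding $G$ satisfies $\sup L(G,\cdot)=\Psi$. The estimator in Theorem 4 is $\frac1n\sum_iG(x_i)y_i$. Its bias in the direction $\ell$ is
$$-\langle D_G^*\ell,f\rangle-\mathbb E_p[(\ell-\omega g)h],$$
so its squared bias is at most $2\|B_G\|_{\mathrm{op}}$. Its variance is at most $\frac1n\mathbb E_q[\|G\|^2(\sigma^2+2R^2+2h^2)]$. Since $\rho=h^2$ is admissible, the sum is at most $2(1+\kappa)\Psi$. ∎

### B.2 Proof of the Lower Bound in Theorem 4

Inequality (17) gives a lower bound for noise of variance $\sigma^2+\rho$. We now produce this additional noise by misspecification.

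Set $\rho=0$ on $\{p=0\}$. Partition $\mathbb R^d$ into finitely many cells, each of mass at most $\delta$ under both $q$ and $\rho p$. Let $Z$ take independent standard Gaussian values on the cells, and put $\chi=\sqrt\rho\,Z$. Then $\|\chi\|_p^2$ has mean at most $1$ and variance at most $2\delta$. The Cauchy–Schwarz inequality on each cell gives $\mathbb E\|\Pi\chi\|_p^2\le\delta\dim\mathcal V$.

Condition $Z$ on the event
$$\{\|\chi\|_p\le2,\ \|\Pi\chi\|_p\le\delta^{1/4}\},$$
whose probability tends to one as $\delta\to0$. For a good $s$, the pair $(f_s/3,(h_s+\chi)/3)$ belongs to $\Theta$. Use it with noise $N(0,\sigma^2/9)$.

The inputs fall in distinct cells with probability at least $1-n^2\delta$. Hence the law of $(x_i,3y_i)_{i\le n}$, averaged over $Z$, converges in total variation to the law used in Section A.3. Also, $3\Pi\eta$ is within $\delta^{1/4}$ of $\tau(f_s,h_s)$.

The proof of (17) uses the sample laws only through their total variation distances. Letting $\delta\to0$, we obtain $9\mathcal E_n\ge\Psi/16$. ∎

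### B.3 Proof of (9) and (10)

For every $G$, maximizing over $\rho$ gives
$$\sup_{\Lambda,\rho}L(G,\Lambda,\rho)=\sup_\Lambda L(G,\Lambda,0)+\frac1n\operatorname*{ess\,sup}\omega\|G\|^2. \tag{18}$$
Apply Lemma 8 with $\rho$ fixed at zero, and let $G$ be the resulting minimizer. The first term on the right is then $\Psi_0$, and the argument for (13) gives $\sum_ju_j^2\le\Psi_0/\lambda$. Since $\omega w_t^2\le t/(4\beta)$,
$$\frac{\omega\|G\|^2}n\le\frac1{4\sigma^2}\sum_jt_j(\ell_j+u_j)^2\le\frac{D^2+\Psi_0/\lambda}{2\sigma^2}.$$
This proves (9).

For the test mean with $\mathcal H=\{0\}$, the expression (18) equals
$$\|1-\omega g\|_p^2+\beta\,\mathbb E_q[g^2]+n^{-1}\operatorname*{ess\,sup}\omega g^2 .$$
Let $M^2$ be the essential supremum at the minimizer. Minimizing the first two terms pointwise subject to $|g|\le M\sqrt r$ gives (10). ∎

## Appendix C. Technical Details of Parametric Analysis

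### C.1 Proof of Proposition 5

Put $g=w\,\ell^\top\mathbb E_q[w\phi\phi^\top]^{-1}\phi$, so that $\mathbb E_q[g\phi]=\ell$. By the law of large numbers and the central limit theorem, the limit law is $N(\mathbb E_q[gh],\sigma^2\mathbb E_q[g^2])$.

The projection of $gq/p$ onto the model in $L^2(p)$ has squared norm $\ell^\top\mathbb E_p[\phi\phi^\top]^{-1}\ell$. Maximizing over $h$ therefore gives
$$\mathrm{MSE}(w,\ell)=\mathbb E_q\big[g^2(\sigma^2+\epsilon_0^2q/p)\big]-\epsilon_0^2\,\ell^\top\mathbb E_p[\phi\phi^\top]^{-1}\ell. \tag{19}$$
Note that $\sigma^2+\epsilon_0^2q/p=(\sigma^2+\epsilon_0^2)/r_\alpha$.

Let $g^*$ correspond to $w=r_\alpha$. Then $g^*/r_\alpha$ is linear in $\phi$ on $\{p>0\}$, so $\mathbb E_q[(g-g^*)g^*/r_\alpha]=0$. Hence
$$\mathrm{MSE}(w,\ell)-\mathrm{MSE}(r_\alpha,\ell)=(\sigma^2+\epsilon_0^2)\,\mathbb E_q[(g-g^*)^2/r_\alpha],$$
which proves both claims. ∎

### C.2 The Two Examples

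In the Gaussian example with $w=r^\tau$, the function $gq$ is the density of $N(\tau a,1)$. By (19),
$$1+\mathrm{MSE}=e^{\tau^2a^2}+e^{(1-\tau)^2a^2},$$
which is smallest at $\tau=1/2$. For $w=r_{1/2}$,
$$1+\mathrm{MSE}=\Big(\int\frac{pq}{p+q}\Big)^{-1}\le\frac1{\Pr(N(0,1)>a/2)} .$$

For the second example, let $1/\delta\ge4$ be an integer, and put $b=\delta^{-3}$, $\sigma=1$ and $\epsilon_0=1/\delta$. With $A=[0,1)$ and $B=[1,2)$, take
$$p=(1-\delta)1_A+\delta1_B,\qquad q=\delta^21_A+(1-\delta^2)1_B .$$
The features are $\phi_0=1$ and $\phi_j=\psi_j(1_A+\delta^{-1/2}1_B)$ for $1\le j\le b$, where the $\psi_j$ are distinct 1-periodic Rademacher functions. They are orthogonal under every density that is constant on $A$ and on $B$, and $1\le\|\phi_j\|_p^2\le2$.

A weight that is a function of $r$ is constant on $A$ and on $B$. Normalize $wq$ to have mass one, and let $u$ be its mass on $B$.

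- If $u\ge1/2$, the worst squared bias of the intercept is $\epsilon_0^2(u-\delta)^2/(\delta(1-\delta))\ge b/16$.
- If $u<1/2$, each of the other $b$ coefficients has limiting variance at least $\delta^{-2}(1-u)^2/(1-u+u/\delta)^2\ge1/4$.

Now use $w=r$ for the intercept and $w=1$ for the other coefficients. The intercept has no asymptotic bias and has variance $O(\delta^{-2})$. Each other coefficient has variance $O(\delta)$. The corresponding functions $g_jq/p$ are orthogonal in $L^2(p)$ and have bounded norms, so the total squared bias is $O(\epsilon_0^2)$ by Bessel's inequality. The sum is $O(\delta^{-2})=O(b^{2/3})$.

## Appendix D. Technical Details of Classification Analysis

We prove Theorem 6. Put $\gamma=\alpha r_\alpha$, $\beta=\alpha/(1-\alpha)$ and $w=\gamma/\beta$. Then $\Delta=\mathbb E_p[\gamma]$, $wq=(1-\gamma)p$, and $\gamma^2q\le\beta\gamma p$. Equation (11) reads $n\beta\Delta=V$. Its solution is unique, because $\beta\Delta$ increases continuously from $0$ to $\infty$.

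**Upper bound.** The mean of the $w$-weighted training error differs from the test error by at most $\Delta$. For a countable family of sets $S$ of VC dimension at most $V$, the expected uniform deviation of the empirical means of $w1_S$ is at most $C\sqrt{V\,\mathbb E_q[w^2]/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). We apply this to the error sets of the classifiers. Since $\mathbb E_q[w^2]\le\Delta/\beta$, the deviation is at most $C\Delta$. The excess error is at most twice the sum of these two terms.

**Lower bound.** Partition $\mathbb R^d$ into $V$ cells, each of mass $\Delta/V$ under $\gamma p$. Take the class of all labelings of the cells. For a sign vector $s$, let $\mathbb E[y\mid x]=s_j\gamma(x)/4$ on the $j$-th cell.

The Kullback–Leibler divergence between sign variables with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. Flipping $s_j$ therefore gives a divergence of at most $\frac4{15}n\beta\Delta/V=\frac4{15}$ between the sample laws. Their total variation distance is less than $1/2$.

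For any classifier, the excess errors on the $j$-th cell under the two signs sum to $\Delta/(4V)$. The average expected excess error on this cell is thus at least $\Delta/(16V)$. Summing over the cells completes the proof. ∎

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

T. B. Armstrong and M. Kolesár. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 2021.

S. Bonhomme and M. Weidner. Minimizing sensitivity to model misspecification. *Quantitative Economics*, 2022.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NIPS*, 2010.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

J. Ge, S. Tang, J. Fan, C. Ma, and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.

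D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

P. J. Huber. Robustness and designs. In *A Survey of Statistical Design and Linear Models*. North-Holland, 1975.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 2018.

J. Komlós. A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1967.

Q. Lei, W. Hu, and J. D. Lee. Near-optimal linear regression under distribution shift. *ICML*, 2021.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.

F. Li, K. L. Morgan, and A. M. Zaslavsky. Balancing covariates via propensity score weighting. *Journal of the American Statistical Association*, 2018.

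R.-R. Liu, J. Fan, L. Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.

A. M. Metelli, A. Russo, and M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*, 2021.

R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

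H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.

M. Sugiyama, M. Krauledat, and K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *Journal of Machine Learning Research*, 2007.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

D. P. Wiens. Minimax robust designs and weights for approximately specified regression models with heteroscedastic errors. *Journal of the American Statistical Association*, 1998.

M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. arXiv:1106.4729, 2011.
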